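\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dM}{\mathbb{M}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

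\keywords{Affine diffusion, multitype CIR process, Wishart process, sharp large deviations, G\"artner-Ellis theorem, maximum likelihood estimator}
\subjclass[2020]{60F10, 60J60, 60E07, 62M05}

\begin{document}

\title[SLD without steepness for affine diffusions]{Sharp large deviations without steepness for affine diffusions with a positive dimensional parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider affine diffusions, such as multitype Cox-Ingersoll-Ross, Heston and Wishart processes, whose dimensional parameter is at least some $\delta>0$. We show that every real affine functional of the path has a $\chi^2_\delta$ factor at each finite end of the domain of its Laplace transform. This gives two-sided tail estimates with constants depending only on $\delta$. It also removes the steepness assumption from the G\"artner-Ellis theorem, for real functionals and, when there is no matrix factor, for vector ones. We deduce the exact first-order tail asymptotics of the maximum likelihood estimator of the growth rate of an irreducible explosive multitype Cox-Ingersoll-Ross process started at zero.
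\end{abstract}

\maketitle

\section{Introduction}

A Cox-Ingersoll-Ross (CIR) process with dimensional parameter $\delta>0$ and drift $b$ solves
\begin{equation*}
\dd X_t=(\delta+bX_t)\dd t+2\sqrt{X_t}\dd W_t .
\end{equation*}
Let $X_0=0$. The maximum likelihood estimator (MLE) of $b$ exceeds a level $d$ exactly when $X_T-\delta T-d\int_0^TX_t\dd t$ is positive, so its tails are those of an affine functional of the path. Du Roy de Chaumaray \cite{dRdC} studied these tails in the explosive case $b>0$. The rate function is then flat on $]-b,b[$, and the polynomial prefactors have exponents that depend on $\delta$.

We use the terminology of \cite{DeZ}. A family $(Z_T)$ satisfies a large deviation principle (LDP) with lower semi-continuous rate function $I$ if
$$\limsup_{T\to\infty}\frac1T\log\dP(Z_T\in F)\le-\inf_FI,\qquad \liminf_{T\to\infty}\frac1T\log\dP(Z_T\in G)\ge-\inf_GI$$
for $F$ closed and $G$ open. The LDP is weak if the first bound is only required for compact $F$. Sharp large deviations describe the probabilities themselves instead of their logarithms.

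The G\"artner-Ellis theorem and the sharp results of Bahadur-Rao type \cite{BaR,CS} require the optimal exponential tilt to stay inside the domain of the limiting cumulant generating function. This is usually ensured by steepness, which already fails for the CIR process. One then uses a tilt depending on $T$, as in Bryc and Dembo \cite{BD}. This was done by Bercu and Rouault \cite{BRo} and Bercu, Coutin and Savy \cite{BCS} for the Ornstein-Uhlenbeck process, and by Zani \cite{Z} and in \cite{dRdC} for the CIR process. Jacquier and Mijatovi\'c \cite{JM} treated the non-steep Heston model. These works rest on a closed formula for the Laplace transform or on the eigenvalues of a Gaussian quadratic form.

Neither tool is available in general when several square-root factors interact. The multidimensional results known to us, namely the LDPs of \cite{AKT,ZBGG} and the precise asymptotics of Gao and Zhu \cite{GZ}, concern ergodic models and interior tilts. Saddlepoint approximations are used numerically for affine models \cite{GK}. Bounds on their relative error in the extreme tail of a fixed law are given, under various conditions, in \cite{BP,BW,Je}.

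We show that, for affine diffusions, a positive lower bound $\delta$ on the dimensional parameter replaces steepness, ergodicity and closed formulas. Theorem \ref{STR} describes the law of every affine functional of the path. Theorem \ref{LDP} is a G\"artner-Ellis theorem with no smoothness assumption, valid for real functionals and, in the absence of matrix factors, for vector ones. Theorem \ref{SLDP} gives sharp tail estimates whose constants do not depend on the horizon, the number of factors, the coefficients, the functional or the threshold. It also turns asymptotics of the Laplace transform on the real line into exact tail asymptotics. Theorem \ref{MLE} applies this to the MLE of the explosive multitype CIR process, where the exponent $\delta/2$ of \cite{dRdC} is replaced by a number obtained from a system of quadratic equations. Processes with jumps are not considered.

Several ingredients are classical. Laws with completely monotone L\'evy densities and their link with Pick functions come from Bondesson \cite{Bo} and Rogers \cite{Ro}; see \cite{BL,Kw} for the use of bent contours in that setting. The invariance of the upper half-plane under Riccati flows belongs to Weyl-Titchmarsh theory. A factorization of the law of the log-price in the one-factor Heston model appears in \cite{BFU}. The step specific to this paper is a lower bound on the measure representing the Pick function, which is preserved by every exponential tilt.

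Section 2 states the results. They are proved in Section 3, up to four lemmas established in Section 4.

\section{Main results}

Let $\dM$ be the space of real block-diagonal matrices with given block sizes. Let $\dS$ and $\dS^+$ be its symmetric and its positive semidefinite elements, with $\langle x,y\rangle=\tr(xy)$ on $\dS$. We consider a continuous $\dS^+$-valued weak solution on $[0,T]$ of
\begin{equation}\label{SDE}
\dd X_t=(a_t+B_tX_t)\dd t+\sqrt{X_t}\dd W_t\,\sigma_t+\sigma_t^\top\dd W_t^\top\sqrt{X_t},
\end{equation}
where $X_0$ is deterministic and $W$ is a standard Brownian motion in $\dM$. Here $a_t\in\dS^+$, $\sigma_t\in\dM$, and $B_t$ is a linear map of $\dS$ such that $e^{sB_t}\dS^+\subset\dS^+$ for $s\ge0$. All coefficients in this paper are deterministic, bounded and Riemann integrable in $t$. Our standing assumption is that, for some $\delta>0$,
\begin{equation}\label{H}
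a_t-\delta\,\sigma_t^\top\sigma_t\in\dS^+\qquad\text{for all }t.
\end{equation}

When all blocks have size one, \eqref{SDE} is the general multitype CIR process. For constant coefficients, \eqref{H} then holds for some $\delta$ as soon as each noisy coordinate has a positive constant drift. The Feller condition $\delta\ge2$ is not needed. A single block of size $n\ge2$ covers the affine diffusions on positive semidefinite matrices classified in \cite{CFMT}, and these always satisfy \eqref{H} with $\delta=n-1$.

We call a random vector $S\in\dR^k$ an \emph{affine functional} if, for all $\xi\in\dR^k$,
\begin{equation}\label{FUN}
\dE\big[e^{\langle\xi,S\rangle}\,\big|\,X,W\big]=\exp\Big(c(\xi)+2\int_0^T\tr\big(g_t(\xi)\sqrt{X_t}\dd W_t\big)+\int_0^T\langle f_t(\xi),X_t\rangle\dd t\Big).
\end{equation}
Here $c$ is the sum of a linear form and a nonnegative quadratic form, $g_t:\dR^k\to\dM$ is linear, and $f_t:\dR^k\to\dS^+$ is homogeneous quadratic. By variation of constants, the integrals of $X$ against finite signed measures are affine functionals. So are log-prices in multifactor Heston and Wishart volatility models, and the real coordinates of an affine diffusion on $\dR_+^m\times\dR^n$ in the sense of \cite{DFS}. We write
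$$\Lambda(\xi)=\log\dE e^{\langle\xi,S\rangle},\qquad \dd\dP_\lambda=e^{\langle\lambda,S\rangle-\Lambda(\lambda)}\dd\dP .$$

Let $\cG_\delta$ be the class of laws on $\dR$ whose cumulant generating function near zero is
\begin{equation}\label{G}
z\mapsto c_0z+\frac{z^2}2\int_J\frac{\Pi(\mathrm du)}{1-uz},\qquad\text{with}\quad\Pi(\mathrm du)\ge\delta|u|\dd u\ \text{ on }J,
\end{equation}
where $c_0\in\dR$, $J=[u_-,u_+]$ is a compact interval containing $0$, and $\Pi$ is a finite measure on $J$. Such a law is infinitely divisible, and its L\'evy density is completely monotone on each half-line. Its Laplace transform is finite exactly on $]1/u_-,1/u_+[$, where $1/u_\pm=\pm\infty$ if $u_\pm=0$. It has $\frac12u_+\chi^2_\delta$ and $\frac12u_-\chi^2_\delta$ as convolution factors. These facts are checked in Lemma \ref{CLASS}.

\begin{thm}\label{STR}
Assume \eqref{H} and let $S\in\dR^k$ be an affine functional. The set $\{\Lambda<\infty\}$ is open. For every $\lambda$ in this set and every $\xi\in\dR^k$, the law of $\langle\xi,S\rangle$ under $\dP_\lambda$ belongs to $\cG_\delta$.
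\end{thm}

In statements about a family $(S_T)$, both the diffusion and the functional may change with $T$, provided that \eqref{H} holds with the same $\delta$.

\begin{thm}\label{LDP}
Let $S_T\in\dR^k$ be affine functionals under \eqref{H}. Assume that $k=1$ or that all blocks have size one. Suppose that $\Lambda_T/T$ converges pointwise to a function $L:\dR^k\to\,]-\infty,+\infty]$ which is finite on some nonempty open set. Then $(S_T/T)$ satisfies a weak LDP with rate function
$$L^*(x)=\sup_\xi\big(\langle\xi,x\rangle-L(\xi)\big).$$
If $L$ is finite near zero, the LDP is full and $L^*$ has compact level sets.
\end{thm}

\begin{rem}
Neither structural assumption can be dropped. If $\mathrm dX_t=-X_t\dd t+2\sqrt{X_t}\dd W_t$ and $X_0=1$, then $X_T$ is a compound Poisson sum of exponential variables of mean $2(1-e^{-T})$, with intensity of order $e^{-T}$. The rate of $X_T/T$ at $x>0$ is $1+x/2$, whereas $L^*(x)=x/2$. Next, let $X=YY^\top$, where $\mathrm dY_t=-Y_t\dd t+\mathrm d\widetilde W_t$ in $\dR^2$ and $Y_0=0$. Then \eqref{H} holds with $\delta=1$ and, for $S_T=X_T$, one finds $L^*(x)=\tr x$ on $\dS^+$. But $X_T/T$ stays in the closed set of singular matrices.
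\end{rem}

Now let $S$ be real and $\dE S<x<\operatorname{ess\,sup}S$. As the domain of $\Lambda$ is open, there is a unique $\lambda>0$ with $\Lambda'(\lambda)=x$. Let $r\le\infty$ be the distance from $\lambda$ to $\{\Lambda=\infty\}$, and put
$$I=\lambda x-\Lambda(\lambda),\qquad\theta=\lambda\sqrt{\Lambda''(\lambda)},\qquad\eps=\frac1{r\sqrt{\Lambda''(\lambda)}}.$$
Let $\overline\Phi$ be the standard normal tail, and define the Edgeworth polynomials $Q_j$ by
$$\exp\Big(\sum_{n\ge3}s^{n-2}\frac{\Lambda^{(n)}(\lambda)}{\Lambda''(\lambda)^{n/2}}\frac{w^n}{n!}\Big)=\sum_{j\ge0}s^jQ_j(w).$$

\begin{thm}\label{SLDP}
Under \eqref{H}, real affine functionals have the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, such that
$$c_\delta\,\frac{e^{-I}}{1+\theta}\le\dP(S\ge x)\le C_\delta\,\frac{e^{-I}}{1+\theta}.$$
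Moreover $\eps\le\sqrt{2/\delta}$ and $\theta\le\sqrt{2I}+2\eps I$.

\item For every integer $p\ge1$, with an implied constant depending only on $\delta$ and $p$,
$$\dP(S\ge x)=e^{-I}\left[e^{\theta^2/2}\,\overline\Phi(\theta)+\sum_{j=1}^{p-1}\frac1{2\pi}\int_\dR\frac{e^{-t^2/2}Q_j(it)}{\theta+it}\dd t+\cO\Big(\frac{\eps^p}{1+\theta}\Big)\right].$$

\item Let $\dE S_T<0$, $z_0\ge0$, $\tau_T\to\infty$ and $C_T>0$. Suppose that, for all $w$ in a real open interval,
$$\lim_{T\to\infty}C_T^{-1}\,\dE e^{(z_0+w/\tau_T)S_T}=\wh\varphi(w):=\int_\dR e^{wy}\varphi(y)\dd y<\infty,$$
where $\varphi\ge0$ is continuous and positive at zero, and $\wh\varphi$ has a critical point in the interval. Then
$$\dP(S_T\ge0)\sim C_T\int_0^\infty\varphi(y)\dd y\ \text{ if }z_0=0,\qquad\dP(S_T\ge0)\sim\frac{C_T\,\varphi(0)}{z_0\tau_T}\ \text{ if }z_0>0 .$$
\end{enumerate}
\end{thm}

\begin{rem}
By (i), the Chernoff bound $e^{-I}$ never loses more than a factor of order $1+I$. In the classical situation $\theta$ and $1/\eps$ are of order $\sqrt T$, and (ii) is an expansion of Bahadur-Rao type to all orders. Without steepness $\eps$ need not tend to zero, and (iii) then gives the exact constant. No estimate of a characteristic function has to be checked.
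\end{rem}

We now return to estimation. Consider $m$ interacting populations
\begin{equation}\label{MCIR}
\dd X^i_t=\big(a_i+bX^i_t+(MX_t)^i\big)\dd t+2\sqrt{X^i_t}\dd W^i_t,\qquad X_0=0 .
\end{equation}
The numbers $a_i>0$ and the matrix $M$ are known. We assume that $M$ is irreducible with nonnegative off-diagonal entries. We normalize its Perron eigenvalue to zero, so that $b$ is the growth rate. With $\one=(1,\dots,1)^\top$, the MLE of $b$ is
$$\wh b_T=\frac1{\Sigma_T}\Big\langle\one,X_T-aT-\int_0^TMX_t\dd t\Big\rangle,\qquad\Sigma_T=\int_0^T\langle\one,X_t\rangle\dd t .$$

Squares and inequalities of vectors are understood coordinatewise. If $\eta>0$, or if $\eta=0<\beta$, the vector field
\begin{equation}\label{F}
F_{\beta,\eta}(v)=(M^\top+\beta)v-2v^2+\eta\one
\end{equation}
has a unique positive zero $q(\beta,\eta)$, by Lemma \ref{ODE}. Fix $d\ne b$. For $z$ in the open interval with ends $0$ and $(d-b)/2$, and at its right end $z_0$, put
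$$\beta(z)=b+4z,\qquad\eta(z)=z(d-b-2z),\qquad L(z)=-\big\langle a,q(\beta(z),\eta(z))\big\rangle.$$
Let
$$\beta_0=\beta(z_0)=\max(b,2d-b),\qquad\gamma=-L(z_0),\qquad\kappa=\gamma/\beta_0,\qquad\mu=-L'(z_0).$$
The constants $H(\beta,\eta)$ and $A=A(\beta_0)>0$ below are given by the convergent integrals of Lemma \ref{ODE}. Finally set
$$\begin{array}{llll}
P_T(d)=\dP(\wh b_T\le d),&\nu=\kappa,&A_d=A\,(b-d)^{-\kappa}&\text{if }d<b,\\[3pt]
P_T(d)=\dP(\wh b_T\ge d),&\nu=\kappa-1,&A_d=2A\,(d-b)^{-\kappa-1}&\text{if }d>b.
\end{array}$$

\begin{thm}\label{MLE}
In the model \eqref{MCIR} with $b>0$, the following holds for every $d\ne b$ as $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu>0$, then
$$P_T(d)\sim A_d\,\frac{(\mu T)^\nu}{\Gamma(1+\nu)}\,e^{-\gamma T}.$$
\item If $\mu=0$, then $L''(z_0)>0$ and
$$P_T(d)\sim A_d\,\frac{(L''(z_0)T/2)^{\nu/2}}{2\,\Gamma(1+\nu/2)}\,e^{-\gamma T}.$$
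\item If $\mu<0$, then $L'$ has a unique zero $z_*$ in $](d-b)/4,z_0[$, and
$$P_T(d)\sim\frac{\exp\big(TL(z_*)+H(\beta(z_*),\eta(z_*))\big)}{|z_*|\sqrt{2\pi TL''(z_*)}}.$$
\end{enumerate}
There is a number $d_*<b$, given by \eqref{dstar}, such that $\mu$ has the sign of $d-d_*$ for all $d<b$. In particular, the exponential rate of $P_T(d)$ equals $\langle a,q(b,0)\rangle$ on the whole of $[d_*,b[$.
\end{thm}

\begin{rem}
For $m=1$ and $a=\delta$, we have $\kappa=\delta/2$, $d_*=-b$, $\mu=\delta(d+\beta_0)/\beta_0$ and $A=(\beta_0^2/2)^{\delta/2}$. Thus, for $|d|<b$,
$$\dP(\wh b_T\le d)\sim\frac1{\Gamma(1+\delta/2)}\Big(\frac{\delta b(b+d)T}{2(b-d)}\Big)^{\delta/2}e^{-\delta bT/2},$$
and the power of $T$ at $d=-b$ is $\delta/4$. Theorem 2.2(iii) and (iv) of \cite{dRdC} display the powers $\delta/2-1$ and $\delta/4-1/2$ instead. As a check, the gamma law of $X_T$ gives our formula at $d=0$, and monotonicity in $d$ then excludes the power $\delta/2-1$ for $0<d<b$.
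\end{rem}

\section{Proof of the main results}

\subsection{Cumulant generating function}

Write $g=g_t(\xi)$ and $f=f_t(\xi)$. For small $\xi$, the Riccati equation
\begin{equation}\label{RIC}
-\psi'=B^*\psi+2(\sigma\psi+g)^\top(\sigma\psi+g)+f,\qquad\psi_T=0,
\end{equation}
has an $\dS$-valued solution on $[0,T]$. By It\^o's formula, the exponential of
$$\langle\psi_t,X_t\rangle+\int_t^T\langle a,\psi\rangle\dd s+2\int_0^t\tr\big(g\sqrt X\dd W\big)+\int_0^t\langle f,X\rangle\dd s$$
is a local martingale. It is a martingale by the usual localization argument, because the associated Girsanov transformation leaves $X$ with coefficients of linear growth. Hence, for small $\xi$,
\begin{equation}\label{CGF}
\Lambda(\xi)=c(\xi)+\langle\psi_0,X_0\rangle+\int_0^T\langle a_t,\psi_t\rangle\dd t .
\end{equation}
We shall use the following properties of the class $\cG_\delta$.

\begin{lem}\label{CLASS}
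\begin{enumerate}[label=(\alph*)]
\item Every function \eqref{G} is the cumulant generating function of a law with the properties listed after \eqref{G}. The class $\cG_\delta$ is stable under affine maps.
\item If the cumulant generating functions of a sequence in $\cG_\delta$ converge to a finite limit near zero, then the limit law is in $\cG_\delta$. The measures $\Pi$ converge weakly, the intervals $J$ converge, and the cumulant generating functions converge wherever that of the limit is finite.
\item Let $K$ be the cumulant generating function of a law in $\cG_\delta$ with mean $0$ and variance $1$, and let $\eps=\max(u_+,-u_-)$. Then $\Pi$ is a probability measure, $\eps\le\sqrt{2/\delta}$, and for all real $t$,
\begin{equation}\label{BASIC}
K(t)\ge\frac{t^2}{2(1+\eps|t|)},\qquad\int\frac{t^2\,\Pi(\mathrm du)}{1+u^2t^2}\ge\frac\delta2\log\Big(1+\frac{2t^2}\delta\Big).
\end{equation}
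\end{enumerate}
\end{lem}

\begin{proof}See Section 4.1.\end{proof}

\subsection{Proof of Theorem \ref{STR}}

We discretize \eqref{RIC} by a rational scheme, which still makes sense after the solution has exploded. Let $h=T/N$ and $\psi_N=0$. For $j=N,\dots,1$, with coefficients evaluated at time $jh$, put
\begin{equation}\label{SCH}
D_j=\frac{\Id}{2h}-\sigma\psi_j\sigma^\top,\qquad\psi_{j-1}=e^{hB^*}\Big[\psi_j+(\sigma\psi_j+g)^\top D_j^{-1}(\sigma\psi_j+g)\Big]+hf .
\end{equation}
Call $\xi\in\dR^k$ \emph{regular} if $D_N,\dots,D_1$ are all positive definite. In that case set
\begin{equation}\label{LH}
\Lambda_h(\xi)=c(\xi)+\langle\psi_0,X_0\rangle+\sum_{j=1}^N\Big(h\langle a-\delta\sigma^\top\sigma,\psi_j\rangle-\frac\delta2\log\det(2hD_j)\Big).
\end{equation}
The origin is regular and $\Lambda_h(0)=0$.

\begin{lem}\label{DISC}
Let $\lambda$ be regular and $\xi\in\dR^k$. There is a law in $\cG_\delta$ whose cumulant generating function is finite exactly at those real $z$ for which $\lambda+z\xi$ is regular, and equals $\Lambda_h(\lambda+z\xi)-\Lambda_h(\lambda)$ there.
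\end{lem}

\begin{proof}See Section 4.2.\end{proof}

On bounded sets, \eqref{SCH} differs from the Euler scheme for \eqref{RIC} by $\cO(h^2)$, and the $j$th term of the sum in \eqref{LH} is $h\langle a,\psi_j\rangle+\cO(h^2)$. The Euler scheme converges, since the coefficients are Riemann integrable. Hence every small $\xi$ is regular for $h$ small enough, and $\Lambda_h(\xi)\to\Lambda(\xi)$ by \eqref{CGF}.

Apply Lemma \ref{DISC} with $\lambda=0$, and then Lemma \ref{CLASS}(b). We find that the law of each $\langle\xi,S\rangle$ under $\dP$ is in $\cG_\delta$. We also find that \emph{every} $\xi$ with $\Lambda(\xi)<\infty$ is regular for small $h$, with $\Lambda_h(\xi)\to\Lambda(\xi)$. The convex set $\{\Lambda<\infty\}$ contains a neighbourhood of zero and meets each line through zero in an open interval, so it is open.

Now fix $\lambda$ in this set. By what we have just shown,
$$\Lambda_h(\lambda+z\xi)-\Lambda_h(\lambda)\longrightarrow\Lambda(\lambda+z\xi)-\Lambda(\lambda)$$
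for all small real $z$. The limit is the cumulant generating function of $\langle\xi,S\rangle$ under $\dP_\lambda$. A second application of the two lemmas ends the proof. \qed

\subsection{Proof of Theorem \ref{LDP}}

The upper bound on compact sets is the Chernoff bound, and finiteness of $L$ near zero gives exponential tightness \cite{DeZ}. For the lower bound, the tilted law need not concentrate at its mean. The next lemma shows that it still puts mass there.

\begin{lem}\label{BALL}
For every $r>0$ there is $c(k,\delta,r)>0$ with the following property. Let $Z$ be an infinitely divisible vector of dimension at most $k$, centred, with identity covariance, and such that every $\langle\xi,Z\rangle$ has its law in $\cG_\delta$. Then $\dP(|Z|<r)\ge c(k,\delta,r)$.
\end{lem}

\begin{proof}See Section 4.3.\end{proof}

The vector $S_T$ is infinitely divisible. For $k=1$ this follows from Theorem \ref{STR}. For blocks of size one it is the additivity property of Shiga and Watanabe \cite{SW}. Indeed, \eqref{SDE} then has a solution for every nonnegative $a$, and dividing $X_0$, $a$ and $c$ by $n$ divides \eqref{CGF} by $n$. Infinite divisibility is preserved by tilting.

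Put $L_T=\Lambda_T/T$ and fix $x$ with $L^*(x)<\infty$. Convex functions that converge pointwise to a limit whose domain has nonempty interior epi-converge to its closure, and their conjugates then epi-converge too \cite[Theorems 7.17 and 11.34]{RW}. So there are $x_T\to x$ with $\limsup L_T^*(x_T)\le L^*(x)$. Moving $x_T$ slightly towards $\dE S_T/T$, we may assume that it lies in the relative interior of the domain of $L_T^*$. Since the domain of $L_T$ is open, we then have $x_T=\nabla L_T(\lambda_T)$ for some $\lambda_T$ \cite[Theorems 9.1 and 9.2]{BN}.

Under $\dP_{\lambda_T}$, write $S_T=Tx_T+G_TZ_T$, where $G_T$ is an injective matrix and $Z_T$ is centred with identity covariance. By Theorem \ref{STR}, Lemma \ref{BALL} applies to $Z_T$. Let $L(\xi)<\infty$ and $\vartheta=|G_T^\top(\xi-\lambda_T)|$. The first inequality in \eqref{BASIC}, applied in the direction $\xi-\lambda_T$, gives
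$$\frac{\vartheta^2}{2(1+\vartheta\sqrt{2/\delta})}\le T\big(L_T(\xi)+L_T^*(x_T)-\langle\xi,x_T\rangle\big)=\cO(T).$$
Hence $\vartheta=\cO(T)$. Take for $\xi$ the origin and $k+1$ affinely independent points where $L$ is finite. We obtain $|G_T^\top\lambda_T|\le CT$ and $\|G_T\|\le CT$ for large $T$. Therefore, for each $r>0$,
\begin{align*}
\dP\big(|S_T/T-x_T|\le Cr\big)&\ge e^{-TL_T^*(x_T)}\,\dE_{\lambda_T}\big[e^{-\langle G_T^\top\lambda_T,Z_T\rangle};\,|Z_T|<r\big]\\
&\ge c(k,\delta,r)\,e^{-TL_T^*(x_T)-CrT}.
\end{align*}
Letting $T\to\infty$ and then $r\to0$ gives the lower bound on every neighbourhood of $x$. \qed

\subsection{Proof of Theorem \ref{SLDP}\textit{(i)} and \textit{(ii)}}

Let $Z=(S-x)/\sqrt{\Lambda''(\lambda)}$. The change of probability gives
$$\dP(S\ge x)=e^{-I}\cB,\qquad\cB=\dE_\lambda\big[e^{-\theta Z};\,Z\ge0\big].$$
Under $\dP_\lambda$, the law of $Z$ is in $\cG_\delta$. Let $K$, $\Pi$ and $J$ refer to this law. As $K$ is finite exactly on $]1/u_-,1/u_+[$, the number $\eps$ of the theorem is that of Lemma \ref{CLASS}(c). Moreover $K(-\theta)=I<\infty$, so $u_->-1/\theta$. The bounds on $\eps$ and $\theta$ in (i) follow from Lemma \ref{CLASS}(c). If $\eps=0$, then $Z$ is Gaussian and (ii) is exact, so we assume $\eps>0$. Constants below depend only on $\delta$ and $p$.

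\smallskip
\emph{Choice of a contour.} Put $\rho=\frac12\max(\theta,1/\eps)$, so that $u\ge-1/(2\rho)$ on $J$. Define
$$\Omega=\big\{w:\ 0\le\re w\le\tfrac12\min(|w|,\rho)\big\},\qquad K_s(w)=\frac{w^2}2\int\frac{\Pi(\mathrm du)}{1-suw}\quad(0\le s\le1).$$
The right boundary $\cC$ of $\Omega$, oriented upwards, has two parts. The part $\cC_1$ consists of the segments $\arg w=\pm\pi/3$, $|w|\le\rho$. The part $\cC_2$ consists of two vertical half-lines.

For $w\in\Omega$ and $u\in J$, we have $\re w^2\le-|w|^2/2$ and $u\re w\ge-1/4$. Hence
$$\re\frac{w^2}{1-uw}=\frac{\re w^2-u|w|^2\re w}{|1-uw|^2}\le-\frac{|w|^2\,(1+|u|\re w)}{5\,(1+|u||w|)^2}.$$
We apply this with $su$ in place of $u$. The second inequality in \eqref{BASIC} gives
\begin{equation}\label{B1}
\re K_s(w)\le-\frac\delta{40}\log\Big(1+\frac{2|w|^2}\delta\Big),\qquad w\in\Omega.
\end{equation}
On $\cC$ we have $\re w=t/2$, where $t=\min(|w|,\rho)$. Since $y\mapsto y/(1+s|u|y)$ increases,
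\begin{equation}\label{B2}
\re K_s(w)\le-\frac{t^2}{20(1+\eps t)},\qquad w\in\cC.
\end{equation}
By \eqref{B1}, $Z$ has no atom and the first integral below converges absolutely. Fourier inversion and Cauchy's theorem give
\begin{equation}\label{INV}
\cB=\frac1{2\pi i}\int_{i\dR}\frac{e^{K_1(w)}}{\theta+w}\dd w=\frac1{2\pi i}\int_{\cC}\frac{e^{K_1(w)}}{\theta+w}\dd w .
\end{equation}
The main terms of (ii) are given by the same integrals with $e^{w^2/2}\sum_{j<p}Q_j(w)$ in place of $e^{K_1(w)}$. This function is the Taylor polynomial of $s\mapsto e^{K_s(w)}$ at $0$, evaluated at $s=1$.

\smallskip
\emph{The part $\cC_1$.} Here $|1-suw|\ge\sqrt3/2$, so $|\partial_s^jK_s(w)|\le C\eps^j|w|^{j+2}$ for $j\le p$. Taylor's formula and \eqref{B2} give
$$\Big|e^{K_1(w)}-e^{w^2/2}\sum_{j<p}Q_j(w)\Big|\le C\eps^p\big(|w|^{p+2}+|w|^{3p}\big)\exp\Big(-\frac{|w|^2}{20(1+|w|\sqrt{2/\delta})}\Big).$$
As $|\theta+w|\ge\max(\theta,|w|)$, we have $(1+\theta)/|\theta+w|\le1+1/|w|$. The error coming from $\cC_1$ is therefore $\cO(\eps^p/(1+\theta))$.

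\smallskip
\emph{The part $\cC_2$.} Here $|w|\ge\rho\ge1/(2\eps)\ge\sqrt{\delta/8}$, and $\rho^2/(1+\eps\rho)\ge\rho/(3\eps)$. Averaging \eqref{B1} and \eqref{B2}, we obtain
\begin{equation}\label{B3}
|e^{K_1(w)}|\le e^{-c\rho}\,(1+2|w|^2/\delta)^{-\delta/80}.
\end{equation}
We also have $|e^{w^2/2}Q_j(w)|\le C(1+|w|)^{3j}e^{-|w|^2/4}$. So all the integrals over $\cC_2$ are $\cO(e^{-c\rho})$. Since $(1+\theta)e^{-c\rho}\le(1+2\rho)e^{-c\rho}\le C\eps^p$, part (ii) follows.

\smallskip
\emph{The two-sided bound.} The quantity $(1+\theta)e^{\theta^2/2}\overline\Phi(\theta)$ lies between two positive absolute constants. Thus (ii) with $p=1$ gives the upper bound in (i). It gives the lower bound too when $\eps\le\eps_0$, for some $\eps_0(\delta)>0$.

If $\eps>\eps_0$, we use the gamma factor. In law, $Z=\pm\eps(U-\delta/2)+Z'$, where $U$ is gamma with shape $\delta/2$ and scale $1$, and $Z'$ is independent and centred with variance at most $1$. Let $y_0=\eps_0\delta/8$. By the inequalities of Cantelli and Chebyshev, the event $\{-R\le\pm Z'\le y_0\}$ has probability at least $y_0^2/(1+y_0^2)-R^{-2}$. This is positive for a suitable $R=R(\delta)$. On this event and for $y\in[0,y_0]$, the equation $Z=y$ corresponds to a value of $U$ in
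$$[\,\delta/4,\ \delta/2+(R+y_0)/\eps_0\,].$$
Hence the density of $Z$ is at least some $c(\delta)>0$ on $[0,y_0]$. It follows that $\cB\ge c(\delta)\int_0^{y_0}e^{-\theta y}\dd y\ge c_\delta/(1+\theta)$. \qed

\subsection{Proof of Theorem \ref{SLDP}\textit{(iii)}}

The function $\wh\varphi$ is strictly convex, with its minimum at the critical point $w_0$. By convexity, the assumed convergence is locally uniform. For large $T$, the saddle point for the threshold $0$ is therefore $\lambda_T=z_0+w_T/\tau_T$ with $w_T\to w_0$. It is positive because $\dE S_T<0$, and $e^{-I_T}\sim C_T\wh\varphi(w_0)$.

Under $\dP_{\lambda_T}$, the cumulant generating function of $Y_T=S_T/\tau_T$ converges near zero to that of a centred variable $Y$ with density $e^{w_0y}\varphi(y)/\wh\varphi(w_0)$. If $z_0=0$, weak convergence gives
$$\cB_T=\dE_{\lambda_T}\big[e^{-w_TY_T};\,Y_T\ge0\big]\longrightarrow\frac1{\wh\varphi(w_0)}\int_0^\infty\varphi(y)\dd y,$$
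which is the result.

Let $z_0>0$, and let $s^2$ be the variance of $Y$. Then $\theta_T\sim z_0\tau_Ts\to\infty$. By Lemma \ref{CLASS}(b), the law of $Z=Y/s$ is in $\cG_\delta$, and its measure $\Pi$ is the weak limit of the measures $\Pi_T$ of the standardized variables. In particular $\Pi$ is carried by $[0,\infty[$, and the cumulant generating functions converge to that of $Z$, say $K$, at every nonreal point. We multiply \eqref{INV} by $\theta_T$, taking $\rho=\infty$ whenever $\eps_T=0$. The part $\cC_2$ vanishes in the limit by \eqref{B3}, and \eqref{B2} allows dominated convergence on $\cC_1$. Thus
$$\theta_T\cB_T\longrightarrow\frac1{2\pi i}\int_{|\arg w|=\pi/3}e^{K(w)}\dd w .$$
Because $\Pi$ is carried by $[0,\infty[$, the same computation applies to the fixed variable $Z$ as $\theta\to\infty$. The last expression therefore equals $\lim_{\theta\to\infty}\theta\,\dE[e^{-\theta Z};Z\ge0]$. This is the density of $Z$ at zero, namely $s\varphi(0)/\wh\varphi(w_0)$, and the result follows. \qed

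\subsection{Proof of Theorem \ref{MLE}}

The variable
$$\cS_T=(\wh b_T-d)\Sigma_T=(b-d)\Sigma_T+2\sum_i\int_0^T\sqrt{X^i_t}\dd W^i_t$$
is an affine functional, \eqref{H} holds with $\delta=\min_ia_i$, and $\dE\cS_T$ has the sign of $b-d$. We shall apply Theorem \ref{SLDP}(iii) to $\cS_T$ if $d>b$, and to $-\cS_T$ if $d<b$.

Let $\dE^\beta$ denote the expectation when $b$ is replaced by $\beta$ in \eqref{MCIR}. Let $v$ solve $v'=F_{\beta,\eta}(v)$ with $v_0=0$. For $(\beta,\eta)=(\beta(z),\eta(z))$, Girsanov's theorem and the computation of Section 3.1 give
\begin{equation}\label{LAP}
\dE e^{z\cS_T}=\dE^\beta e^{-\eta\Sigma_T}=\exp\Big(-\int_0^T\langle a,v_t\rangle\dd t\Big)=\exp\big(TL(z)+H_T(\beta,\eta)\big),
\end{equation}
where $H_T(\beta,\eta)=\int_0^T\langle a,q(\beta,\eta)-v_t\rangle\dd t$.

\begin{lem}\label{ODE}
\begin{enumerate}[label=(\alph*)]
\item If $\eta>0$, or if $\eta=0<\beta$, then $F_{\beta,\eta}$ has a unique positive zero $q$, which is smooth in $(\beta,\eta)$. The matrix $\cJ=M+\beta-4\diag(q)$ is invertible, and $\bar x=-\cJ^{-1}a$ is positive.
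\item On $\{\eta>0\}$, $H_T$ converges locally uniformly to $H=\int_0^\infty\langle a,q-v_t\rangle\dd t$.
\item Let $\beta_0>0$ and $\omega=\lim_{t\to\infty}e^{tM^\top}\one$. There is a unique solution of $V'=F_{\beta_0,0}(V)$ on $\dR$ with $V_t=e^{\beta_0t}\omega/\beta_0+\cO(e^{2\beta_0t})$ at $-\infty$. If $\eta\downarrow0$, $\beta=\beta_0+\cO(\eta)$ and $\log(1/\eta)=o(T)$, then
$$e^{H_T(\beta,\eta)}\sim A\,\eta^{-\kappa},\qquad\log A=\int_\dR\big\langle a,\,q(\beta_0,0)1_{\{t>0\}}-V_t\big\rangle\dd t,$$
where $\kappa=\langle a,q(\beta_0,0)\rangle/\beta_0$.
\end{enumerate}
\end{lem}

\begin{proof}See Section 4.4.\end{proof}

Differentiating $F_{\beta(z),\eta(z)}(q)=0$ twice in $z$ gives $\cJ^\top q'=-4q-(d-\beta)\one$ and $\cJ^\top q''=4(q'-\one)^2$. Hence
$$L'(z)=-\big\langle\bar x,\,4q+(d-\beta(z))\one\big\rangle,\qquad L''(z)=4\big\langle\bar x,(q'-\one)^2\big\rangle .$$
So $L$ is convex. At a zero of $L'$ we have $\langle a,q'\rangle=0$, hence $q'\ne\one$ and $L''>0$. At $z=(d-b)/4$ we have $\beta=d$, hence $L'<0$. Finally, for $d<b$ we obtain $\mu=\langle\bar x,\one\rangle(d-d_*)$, where
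\begin{equation}\label{dstar}
d_*=b-4\,\frac{\langle\bar x,q\rangle}{\langle\bar x,\one\rangle},\qquad\text{with $q$ and $\bar x$ taken at }(\beta,\eta)=(b,0).
\end{equation}

Suppose that $\mu<0$. Then $z_*$ exists, is unique and has the sign of $d-b$. By \eqref{LAP} and Lemma \ref{ODE}(b), for every real $w$,
$$\dE e^{(z_*+w/\sqrt T)\cS_T}\sim e^{TL(z_*)+H(\beta(z_*),\eta(z_*))}\,e^{L''(z_*)w^2/2}.$$
Theorem \ref{SLDP}(iii), used at the point $|z_*|$ with a Gaussian density $\varphi$, proves (iii).

Suppose now that $\mu\ge0$. If $\mu>0$, let $\tau_T=T$ and $\zeta=\mu$. If $\mu=0$, let $\tau_T=\sqrt T$ and let $\zeta$ be centred normal with variance $L''(z_0)$. For $y>0$, we have $\eta(z_0-y/\tau_T)\sim|d-b|\,y/\tau_T$. By \eqref{LAP}, Lemma \ref{ODE}(c) and Taylor's formula for $L$,
$$\dE e^{(z_0-y/\tau_T)\cS_T}\sim C_T\,y^{-\kappa}\,\dE e^{y\zeta},\qquad C_T=A\Big(\frac{\tau_T}{|d-b|}\Big)^\kappa e^{-\gamma T}.$$
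The function $y^{-\kappa}\dE e^{y\zeta}$ attains its minimum in $]0,\infty[$. It equals $\int e^{-yx}\varphi(x)\dd x$ with
$$\varphi(x)=\frac1{\Gamma(\kappa)}\,\dE\big[(x+\zeta)^{\kappa-1};\,x+\zeta>0\big],$$
which is continuous and positive at zero. Theorem \ref{SLDP}(iii) gives $P_T(d)\sim C_T\int_{-\infty}^0\varphi$ if $d<b$, and $P_T(d)\sim2C_T\varphi(0)/((d-b)\tau_T)$ if $d>b$. In both cases,
$$P_T(d)\sim A_d\,\tau_T^\nu\,\frac{\dE[\zeta^\nu;\zeta>0]}{\Gamma(1+\nu)}\,e^{-\gamma T}.$$
This is (i) when $\mu>0$. When $\mu=0$, the duplication formula shows that the fraction equals $(L''(z_0)/2)^{\nu/2}/(2\Gamma(1+\nu/2))$, which gives (ii). \qed

\section{Proof of technical lemmas}

\subsection{Proof of Lemma \ref{CLASS}}

(a) Take the infinitely divisible law with mean $c_0$, Gaussian variance $\Pi(\{0\})$ and L\'evy density
$$x\mapsto\frac12\int_{\{ux>0\}}|u|^{-3}e^{-x/u}\,\Pi(\mathrm du).$$
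Integrating $e^{zx}-1-zx$ against this density gives \eqref{G} for $1/u_-<\re z<1/u_+$. The part $\delta|u|\dd u$ of $\Pi$ between $0$ and $u_\pm$ contributes $-\frac\delta2\big(\log(1-u_\pm z)+u_\pm z\big)$. This is the cumulant generating function of $\frac12u_\pm(\chi^2_\delta-\delta)$, and the rest of $\Pi$ defines an independent summand in the same way. In particular the Laplace transform is infinite outside $]1/u_-,1/u_+[$. Multiplying the variable by $s$ sends $u$ to $su$ and multiplies masses by $s^2$, which preserves the measure $|u|\dd u$.

(b) Suppose that the functions $\Lambda_n$ converge to a finite limit on $[-r,r]$. For large $n$, we have $J_n\subset[-1/r,1/r]$ and $r^2\Pi_n(J_n)\le\Lambda_n(r)+\Lambda_n(-r)$. The means are bounded by Jensen's inequality. Along a subsequence, the means, $\Pi_n$ and $J_n$ therefore converge, and both the formula and the inequality in \eqref{G} pass to the limit. The limit law determines the moments of $\Pi$, and $J=\supp\Pi\cup\{0\}$. So the whole sequence converges. The last assertion follows from \eqref{G}.

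(c) The variance equals $\Pi(J)$, so $1=\Pi(J)\ge\delta\eps^2/2$. The first inequality in \eqref{BASIC} is read from \eqref{G}. Next, $\Pi(|u|\le y)\ge\min(1,\delta y^2/2)$ for all $y\ge0$, as one sees separately for $y\le\eps$ and $y>\eps$. Since $t^2/(1+u^2t^2)$ decreases with $|u|$,
$$\int\frac{t^2\,\Pi(\mathrm du)}{1+u^2t^2}\ge\int_0^{\sqrt{2/\delta}}\frac{\delta ut^2}{1+u^2t^2}\dd u=\frac\delta2\log\Big(1+\frac{2t^2}\delta\Big).$$
This is the second inequality. \qed

\subsection{Proof of Lemma \ref{DISC}}

We run \eqref{SCH} at the point $\lambda+z\xi$ with $z$ complex, extending $c$, $f$ and $g$ as polynomials. A superscript $0$ denotes the value at $z=0$. Write $\psi_j=\psi_j^0+z\chi_j(z)$. The $\chi_j$ are symmetric matrices of real rational functions. Imaginary parts of matrices are taken entrywise, and $\succeq$ is the order of symmetric matrices.

\smallskip
\emph{Step 1: if $\im z>0$, every $D_j$ is invertible and $\im\chi_j\succeq0$.} We argue by backward induction from $\chi_N=0$. Let $\Psi$ be the square bracket in \eqref{SCH}. It is the Schur complement of the upper left block in
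$$\mathcal M=\begin{pmatrix}-D_j&\sigma\psi_j+g\\(\sigma\psi_j+g)^\top&\psi_j\end{pmatrix}=\mathcal M^0+z\mathcal N,\qquad\im\mathcal N=\begin{pmatrix}\sigma\\ \Id\end{pmatrix}\im\chi_j\begin{pmatrix}\sigma\\ \Id\end{pmatrix}^{\!\top}\succeq0 .$$
Let $U$ be the real block upper triangular matrix with identity diagonal blocks such that $U^\top\mathcal M^0U=\diag(-D_j^0,\Psi^0)$. This congruence changes neither the upper left block nor its Schur complement, and
$$U^\top\mathcal MU=\diag(0,\Psi^0)+z\mathcal K,\qquad\mathcal K=U^\top\mathcal NU-\diag(D_j^0/z,\,0).$$
Since $D_j^0$ is positive definite, $\im\mathcal K\succeq0$ and the block $\mathcal K_{11}=-D_j/z$ has a positive definite imaginary part. So $D_j$ is invertible, and $(\Psi-\Psi^0)/z$ is the Schur complement $\mathcal K'$ of $\mathcal K_{11}$ in $\mathcal K$.

For a complex vector $y$, let $\tilde y=(-\mathcal K_{11}^{-1}\mathcal K_{12}y,\,y)$. Then $y^*\mathcal K'y=\tilde y^*\mathcal K\tilde y$, whence $\im\mathcal K'\succeq0$. Finally, $e^{hB^*}$ preserves the self-dual cone $\dS^+$, so
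$$\im\chi_{j-1}=e^{hB^*}\im\mathcal K'+h\,(\im z)\,f(\xi)\succeq0 .$$

\smallskip
\emph{Step 2: the regular points of the line form an interval.} Put
$$A_j(z)=(D_j^0)^{-1/2}\sigma\chi_j(z)\sigma^\top(D_j^0)^{-1/2},\qquad\text{so that}\quad D_j=(D_j^0)^{1/2}(\Id-zA_j)(D_j^0)^{1/2}.$$
By Step 1, $A_j'(s)=\lim_{y\downarrow0}\im A_j(s+iy)/y\succeq0$ at every real $s$ which is not a pole. Suppose that the set of $s>0$ where $D_N,\dots,D_{j+1}$ are positive definite is an open interval starting at $0$. On it $A_j$ has no pole, so $A_j(s)-\Id/s$ increases. Now $D_j$ is positive definite exactly when this matrix is negative definite, and this again happens on an open interval starting at $0$. By induction, and by the same argument for $-\xi$, the set of real $s$ for which $\lambda+s\xi$ is regular is an open interval $]s_-,s_+[$ containing $0$.

\smallskip
\emph{Step 3: the representation.} Let $R(z)=(\Lambda_h(\lambda+z\xi)-\Lambda_h(\lambda))/z$ on this interval. Then
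$$R(z)=\frac{c(\lambda+z\xi)-c(\lambda)}z+\langle\chi_0,X_0\rangle+h\sum_j\langle a-\delta\sigma^\top\sigma,\chi_j\rangle+\frac\delta2\sum_j\sum_\alpha\frac{-\Log(1-z\alpha)}z,$$
where $\alpha$ runs over the eigenvalues of $A_j(z)$ and $\Log$ is the principal logarithm.

Let $\im z>0$. Step 1 gives $\im\alpha\ge0$. If $\alpha\ne0$, then $1/\alpha-rz$ has a negative imaginary part for $r>0$. So the segment from $1$ to $1-z\alpha$ avoids zero, and
\begin{equation}\label{LOG}
\frac{-\Log(1-z\alpha)}z=\int_0^1\frac{\mathrm dr}{1/\alpha-rz}
\end{equation}
has a positive imaginary part. The sum over $\alpha$ equals $\int_0^1\tr\big(A_j(\Id-rzA_j)^{-1}\big)\dd r$, which is holomorphic in $z$. The other terms of $R$ have nonnegative imaginary parts, by Step 1 and \eqref{H}.

Thus $R$ is holomorphic with $\im R\ge0$ on the upper half-plane, and it continues analytically with real values across $]s_-,s_+[$. By Nevanlinna's representation \cite[Chapter II]{Do}, written in the variable $u=1/s$, there is a finite measure $\Pi$ on $J=[1/s_-,1/s_+]$ such that
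$$R(z)=R(0)+\frac z2\int_J\frac{\Pi(\mathrm du)}{1-uz}.$$
By Fatou's theorem, the density of the absolutely continuous part of $\Pi$ at $u=1/s$ is $\frac2\pi\im R(s+i0)$ for almost every $s$.

\smallskip
\emph{Step 4: the lower bound.} For all but finitely many real $s\notin[s_-,s_+]$, all the matrices $D_j(s)$ are defined and invertible. By Step 2, one of them is not positive definite, so some $\Id-sA_j(s)$ has a negative eigenvalue. As $z=s+iy\to s$, there is therefore an eigenvalue $\alpha$ of $A_j(z)$ for which $1-z\alpha$ tends to a negative number. The imaginary part of \eqref{LOG} is positive and its absolute value tends to $\pi/|s|$. All other terms of $R$ have nonnegative imaginary parts, so
$$\liminf_{y\downarrow0}\,\im R(s+iy)\ge\frac{\pi\delta}{2|s|}.$$
Hence $\Pi(\mathrm du)\ge\delta|u|\dd u$ on $J$. Lemma \ref{CLASS}(a), applied to $zR(z)$, ends the proof. \qed

\subsection{Proof of Lemma \ref{BALL}}

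By \eqref{G} and Lemma \ref{CLASS}(c), we have $\log\dE e^{\langle\xi,Z\rangle}\le|\xi|^2$ for $|\xi|\le\sqrt{\delta/8}$. Together with Lemma \ref{CLASS}(b), this shows that in each dimension the laws considered form a weakly compact set. The probability $\dP(|Z|<r)$ is lower semi-continuous on it. It is thus enough to prove that the support $E$ of each such law contains $0$.

Let $\mathfrak n$ be the L\'evy measure of $Z$, and define
$$\mathcal T=\{v:\ E+v\subset E\},\qquad C=\{v:\ tv\in\mathcal T\text{ for all }t\ge0\}.$$
Then $\mathcal T$ is a closed semigroup and $C$ is a closed convex cone. We have $\supp\mathfrak n\subset\mathcal T$. Indeed, for each nonzero $v\in\supp\mathfrak n$, the vector $Z$ has a compound Poisson summand whose support is a semigroup containing $v$.

We claim that $\supp\mathfrak n\subset C$. Let $P$ be the orthogonal projection whose kernel is the subspace $C\cap(-C)$. Then $P\mathcal T\subset\mathcal T$, and $PC=C\cap\operatorname{range}P$ is a closed cone containing no line. Suppose that $v\in\supp\mathfrak n\setminus C$. Then $Pv\notin PC$, so there is $\xi=P\xi$ with $\langle\xi,v\rangle>0$ and $\langle\xi,\cdot\rangle<0$ on $PC\setminus\{0\}$.

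The L\'evy measure of $\langle\xi,Z\rangle$ charges $]0,\infty[$. Hence $u_+>0$ for this law, and the gamma factor forces this measure to have infinite mass on $]0,\infty[$. There are therefore points $v_n\in\supp\mathfrak n$ with $v_n\to0$ and $\langle\xi,v_n\rangle>0$. Along a subsequence, $Pv_n/|Pv_n|$ tends to a unit vector $e$ with $\langle\xi,e\rangle\ge0$. For $t\ge0$, the vectors $\lfloor t/|Pv_n|\rfloor Pv_n$ lie in $\mathcal T$ and tend to $te$. So $e\in PC$, which contradicts the choice of $\xi$ and proves the claim.

For $s>0$, write $Z=Z_s+Y_s-\dE Y_s$, where $Y_s$ is the compound Poisson sum of the jumps larger than $s$ and $Z_s$ is independent of it. By the claim, $\dE Y_s\in C$. As $s\to0$, the vector $Z_s$ converges in law to a centred, possibly degenerate, Gaussian vector. Given $r>0$, the event $\{|Z_s|<r,\ Y_s=0\}$ thus has positive probability for small $s$. So $E$ contains a point within distance $r$ of $-\dE Y_s$. Adding $\dE Y_s\in\mathcal T$, we find a point of $E$ within distance $r$ of $0$. As $r$ is arbitrary, $0\in E$. \qed

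\subsection{Proof of Lemma \ref{ODE}}

(a) Write $F=F_{\beta,\eta}$. This field is cooperative, so its flow satisfies the comparison principle. By the Perron-Frobenius theorem, $e^{tM^\top}$ is nonnegative and bounded for $t\ge0$, and $\omega$ is a positive vector with $M^\top\omega=0$. We have $F(r\omega)>0$ for small $r>0$, and $F(R\one)<0$ for large $R$. The solution started at $r\omega$ therefore increases to a positive zero $q$. For $0<r<1$,
\begin{equation}\label{SUB}
F(rq)=2r(1-r)q^2+(1-r)\eta\one>0 .
\end{equation}

If $\tilde q$ were another positive zero, we could assume $r=\min_i\tilde q_i/q_i<1$. At a minimizing index we would have $0=F_i(\tilde q)\ge F_i(rq)>0$, which is impossible. Next, $\cJ$ has nonnegative off-diagonal entries and $\cJ^\top q=-2q^2-\eta\one<0$. So $\cJ$ is stable and $\bar x=\int_0^\infty e^{t\cJ}a\dd t>0$. Since $\cJ^\top$ is the Jacobian of $F$ at $q$, smoothness follows from the implicit function theorem.

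(b) By comparison, $0\le v_t\le q$. Let $q_{\min}=\min_iq_i$. If $r'=2q_{\min}r(1-r)$ and $0<r_0<1$, then $r_tq$ is a subsolution by \eqref{SUB}. Hence
\begin{equation}\label{EXP}
v_{t_0}\ge r_0q\quad\Longrightarrow\quad0\le q-v_{t_0+t}\le r_0^{-1}e^{-2q_{\min}t}\,q\quad\text{for all }t\ge0 .
\end{equation}
For $\eta>0$, this applies with $t_0=1$ and with $r_0$ locally uniform in $(\beta,\eta)$.

(c) Let $\ell_t=\eta\int_0^te^{s(M^\top+\beta)}\one\dd s$. Variation of constants gives
\begin{equation}\label{LIN}
0\le v_t\le\ell_t\le C\eta e^{\beta t},\qquad\ell_t-v_t=2\int_0^te^{(t-s)(M^\top+\beta)}v_s^2\dd s\le C\eta^2e^{2\beta t}.
\end{equation}
Put $t_\eta=\beta_0^{-1}\log(1/\eta)$. Then $\eta e^{\beta t_\eta}\to1$ and $\ell_{t_\eta+t}\to e^{\beta_0t}\omega/\beta_0$. The functions $t\mapsto v_{t_\eta+t}$ are uniformly bounded and uniformly Lipschitz. By \eqref{LIN}, each of their limit points is a solution $V$ with the stated behaviour at $-\infty$.

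If $V$ and $\widetilde V$ are two such solutions, then $\Delta_t=e^{-\beta_0t}|V_t-\widetilde V_t|$ tends to $0$ at $-\infty$. Variation of constants gives $\Delta_t\le C\int_{-\infty}^te^{\beta_0s}\Delta_s\dd s$ for $t\le0$, so $\Delta=0$ by Gronwall's lemma. Thus $V$ is unique and $v_{t_\eta+t}\to V_t$.

Now write
$$H_T(\beta,\eta)=t_\eta\langle a,q(\beta,\eta)\rangle+\int_{-t_\eta}^{T-t_\eta}\big\langle a,\,q(\beta,\eta)1_{\{t>0\}}-v_{t_\eta+t}\big\rangle\dd t .$$
The first term is $\kappa\log(1/\eta)+o(1)$, because $q$ is smooth. Choose $t_1<0$ with $V_{t_1}>0$. Then \eqref{EXP} applies at $t_0=t_\eta+t_1$ with a fixed $r_0$, for all small $\eta$. Together with \eqref{LIN}, it bounds the integrand by $Ce^{-c|t|}$. Since $T-t_\eta\to\infty$, the integral converges to $\log A$ by dominated convergence. \qed

\end{document}
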